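# Observational Learning with Risk-Conscious Receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian receivers who share a continuous, monotone risk preference, see private signals about a finite state, and observe earlier actions. Under expected utility, unbounded beliefs and expanding observations guarantee that their error probability vanishes. We prove that this guarantee holds for no other such preference. Every non-expected-utility preference has a two-action problem in which errors persist on every network where each receiver observes at most one predecessor. This happens for each full-support prior, under symmetric Gaussian signals of any precision and under an open dense set of signal structures. For Conditional Value-at-Risk (CVaR) at any level $r<1$, every choice between a sure payoff and a gamble with a loss and two distinct gains is such a problem. Reporting the active CVaR facet along with each action restores learning. In the same problems, for an open set of priors, a designed signal with unbounded beliefs makes actions independent of the state on every network. Finally, we characterize the outcomes that a sender can approach along a line of receivers from an interior initial outcome.

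## 1 Introduction

Information often reaches a decision maker through the decisions of others. A lender sees that another lender approved a borrower, or a regulator sees that another agency cleared a product, without seeing the evidence. A central theorem of information economics says that this coarse channel is enough. If private signals are occasionally very strong and observation is not confined to a fixed early group, agents with identical preferences eventually act correctly (Smith and Sørensen, 2000; Acemoglu et al., 2011; Kartik et al., 2024). Observing the immediate predecessor suffices.

The theorem assumes expected utility, whereas lenders and regulators commonly use tail-risk criteria such as CVaR. For these receivers, pooling two beliefs that support an action can produce a belief that does not. Chen (2026) shows that a sender can overcome this failure of the revelation principle. She attaches to each recommendation the active affine piece, or facet, of the receiver's CVaR value, and persuasion becomes a linear program again.

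An observer of actions does not see the facet. Every observation pools beliefs, and the pooling is repeated at each step. This paper asks whether information survives that process.

**Our contributions.** We attach to each two-action problem a *reproduction index* $R$, which equals one under expected utility. When errors are rare, the signals that correct old errors also create new ones, and $R$ compares the two effects. If $R>1$, a weighted error probability increases whenever it is small and positive. Learning then fails on every network with at most one observation per receiver. The failure occurs for every full-support prior, both for symmetric Gaussian signals and for an open dense set of signal structures (Theorem 1).

For CVaR we settle every choice between a sure payoff and a gamble under these signals and networks. If the gamble has two distinct gains, then $R>1$ at every level $r<1$, however close to risk neutrality. If all gains are equal, the classical theorem applies (Theorem 2). In either case, reporting the active facet gives learning under the classical conditions (Proposition 1).

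Our main result is that this is the general situation. Every continuous, monotone preference other than expected utility has a problem with $R>1$. The classical learning theorem therefore *characterizes* expected utility (Theorem 3).

The last two results concern designed information. When $R>1$, there is an open set of priors at each of which some signal with unbounded beliefs blocks all learning on every network (Theorem 4). For any finite action set, we also determine which outcomes a sender can approach along a line of receivers from an interior starting point (Theorem 5). When $R>1$, she can erase almost perfect knowledge merely by supplying more information.

### 1.1 Related Work

Persuasion was introduced by Kamenica and Gentzkow (2011). Anunrojwong et al. (2024) describe one-shot outcomes for risk-conscious receivers through convex hulls of best-response regions. Chen (2026) gives the active-facet formulation for CVaR. We use both descriptions.

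Observational learning begins with Banerjee (1992) and Bikhchandani et al. (1992), and Çelen and Kariv (2004) study the line network. Results for general networks rest on an improvement principle: an agent can do at least as well as a neighbor by copying her (Banerjee and Fudenberg, 2004; Acemoglu et al., 2011). Kartik et al. (2024) extend this approach to many states and actions. Our Proposition 1 applies their theorem to action-facet pairs.

The closest negative results require different preferences across agents. Smith and Sørensen (2000) obtain confounded learning, and Lobel and Sadler (2016) show that diverse preferences can defeat learning on sparse networks. Other failures come from misspecification (Frick et al., 2020), ambiguity about others' signals (J. Y. Chen, working paper), or noisy transmission (Jackson et al., 2026). Our receivers are identical, know the model, and observe actions without noise.

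Krishnamurthy and Bhatt (2015) study CVaR agents who see the full action history and have finitely many signals. They describe herding regions and a change-detection problem. Characterizations of expected utility through one agent's dynamic choices and attitude to information are classical (Wakker, 1988; Machina, 1989). To our knowledge, neither the characterization by social learning nor the failure for identical CVaR agents with unbounded beliefs was known.

## 2 The Risk-Conscious Learning Model

### 2.1 The Environment and Observation Structure

A state $\omega$ is drawn from a finite set $\Omega$, with $m=|\Omega|$, according to a full-support prior $\mu_0$. Receivers $t=1,2,\dots$ each choose once from a finite set $\mathcal A$ and obtain the payoff $u(\omega,a)\in\mathbb R$.

We call $(\Omega,\mathcal A,u)$ a *decision problem* and require each state to have a unique payoff-maximizing action. Let $\Omega_a$ be the set of states where that action is $a$. The problem is *binary* if $\mathcal A=\{0,1\}$ and both $\Omega_0$ and $\Omega_1$ are nonempty.

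We write $e_\omega$ for a unit vector, $y\circ q$ for the coordinatewise product, and $y(S)=\sum_{\omega\in S}y_\omega$. The geometric mean of the coordinates of $x$ is $\operatorname{GM}(x)$. Vectors indexed by a subset of $\Omega$ are extended by zeros in sums and inner products.

**Definition 1 (Experiment).** An experiment is a Borel measure $\nu$ on $\Delta(\Omega)$ with $\int q_\omega\,\nu(dq)=1$ for every $\omega$. In state $\omega$ the signal $q$ has law $q_\omega\nu(dq)$. The experiment has *unbounded beliefs* if its support contains every vertex $e_\omega$. Experiments carry the weak topology.

Every signal structure takes this form once a signal is identified with its normalized likelihood vector. The *symmetric Gaussian experiment* $\nu_h$, for $h>0$, corresponds to the signal
$$s=he_\omega+Z,\qquad Z\sim N(0,I_\Omega).$$
It runs one independent noisy test for each state. Its likelihood vector is proportional to $(e^{hs_\omega})_\omega$, so it has unbounded beliefs.

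Private signals are independent draws from $\nu$ given the state. Receiver $t$ also observes the actions of a commonly known set $N_t\subseteq\{1,\dots,t-1\}$. The network has *expanding observations* if $\max N_t\to\infty$, where $\max\emptyset=0$. Its *degree* is $\sup_t|N_t|$. The line, in which each receiver observes her immediate predecessor, has degree one and expanding observations.

### 2.2 Risk Preferences and Outcomes

All receivers rank finitely supported lotteries on $\mathbb R$ by the same functional $V$. The following assumption is maintained throughout.

**Assumption 1 (Continuity and monotonicity).** For each $n$, the value $V(\sum_{i=1}^n p_i\delta_{x_i})$ is jointly continuous in $(p,x)$. It strictly increases when all the $x_i$ strictly increase.

We say that $V$ is *expected utility* if it ranks lotteries as the expectation of some $U:\mathbb R\to\mathbb R$ does. Let $\rho(\mu,a)$ be $V$ evaluated at the law of $u(\cdot,a)$ under $\mu$.

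CVaR at level $r\in(0,1)$, the mean of the worst $r$-fraction of outcomes, satisfies Assumption 1. It has the finite-facet representation (Rockafellar and Uryasev, 2000; Chen, 2026, Lemma 1)
$$\rho(\mu,a)=\max_{b\in u(\Omega,a)}\langle c_{a,b},\mu\rangle,\qquad c_{a,b}(\omega)=b-\tfrac1r\bigl(b-u(\omega,a)\bigr)^+. \tag{1}$$

For nonzero $y\in\mathbb R_+^\Omega$, let $\operatorname{BR}(y)=\arg\max_a\rho(y/y(\Omega),a)$, and set $\operatorname{BR}(0)=\mathcal A$. This correspondence has a closed graph.

In a binary problem, the beliefs at which $a$ is optimal form a compact set. By monotonicity, each of them gives positive mass to $\Omega_a$. Hence there is $M\ge1$ such that
$$a\in\operatorname{BR}(y)\quad\Longrightarrow\quad y(\Omega_{1-a})\le M\,y(\Omega_a). \tag{2}$$

In an *equilibrium*, every receiver chooses a best response at her Bayesian posterior. Ties may be broken in any measurable way, including by private randomization. The *outcome* of receiver $t$ is $P^t=(P^t_a)_{a\in\mathcal A}$, where $P^t_a(\omega)=\Pr(\omega,\ a_t=a)$. Her error probability is
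$$\operatorname{err}(P^t)=\sum_a P^t_a(\Omega\setminus\Omega_a).$$
*Learning* means that $\operatorname{err}(P^t)\to0$.

Let $K_a$ be the convex hull of $\{y:a\in\operatorname{BR}(y)\}$, which is a closed convex cone. Every equilibrium outcome lies in the compact set
$$\Pi=\Bigl\{P:\ P_a\in K_a\text{ for all }a,\ \ \sum_aP_a=\mu_0\Bigr\}.$$
This is also the set of outcomes of one-shot persuasion at the prior $\mu_0$.

### 2.3 Learning When Active Facets Are Reported

We first record the positive benchmark.

**Proposition 1 (Active-facet learning).** *Suppose that $\operatorname{BR}(y)=\arg\max_a\max_{\ell\in\mathcal L_a}\langle c_{a,\ell},y\rangle$ for finite sets $\mathcal L_a$. Suppose each receiver selects a maximizing pair $(a,\ell)$, takes action $a$, and shows the pair to her observers. Then learning occurs for every experiment with unbounded beliefs and every network with expanding observations.*

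Proof in Appendix B.

With one facet per action, this is the classical theorem for expected utility. For CVaR, the reported facet is the maximizing threshold $b$ in (1), which is a Value-at-Risk of the chosen action. In the rest of the paper, only actions are observed.

## 3 Error Reproduction and the Failure of Learning

### 3.1 The Reproduction Index

Suppose that a receiver observes an action that is almost always right, and that strong evidence for a state $j$ leads her to overturn it. Her posterior is then roughly proportional to $e_j+x$, where $x$ is supported on the states in which the observed action was right. For each unit of error that she removes in state $j$, she creates $x_i$ units in state $i$. Under Gaussian signals, such reversals concentrate where $\operatorname{GM}(x)$ is largest. This motivates the following definition.

**Definition 2 (Reproduction index).** In a binary problem, for $j\in\Omega_a$ let
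$$\pi_j=\sup\bigl\{\operatorname{GM}(x):\ x\in(0,\infty)^{\Omega_{1-a}},\ \operatorname{BR}(e_j+x)=\{a\}\bigr\}.$$
Put $R_a=|\Omega_a|\operatorname{GM}\bigl((\pi_j)_{j\in\Omega_a}\bigr)$. The reproduction index is $R=R_0R_1$.

By (2), each $\pi_j$ is positive and finite. The index does not depend on the prior or the signals.

Under expected utility, let $w_\omega$ be the absolute utility difference between the two actions in state $\omega$. The condition on $x$ is then $\langle w,x\rangle<w_j$. The arithmetic-geometric mean inequality gives
$$\pi_j=\frac{w_j}{|\Omega_{1-a}|\operatorname{GM}(w|_{\Omega_{1-a}})},\qquad\text{and hence}\qquad R=1. \tag{3}$$

For a general preference, define weights $w_j=\pi_j/\sqrt{R_a}$ for $j\in\Omega_a$. Then $|\Omega_{1-a}|\operatorname{GM}(w|_{\Omega_{1-a}})=\sqrt{R_{1-a}}$, and the same inequality gives
$$\langle w,x\rangle\ \ge\ \sqrt R\;w_j\,\frac{\operatorname{GM}(x)}{\pi_j}\qquad\text{for }j\in\Omega_a,\ x\in\mathbb R_+^{\Omega_{1-a}}. \tag{4}$$
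Define the weighted error of an action, and the least weighted error of a best response, by
$$d_a(y)=\sum_{\omega\notin\Omega_a}w_\omega y_\omega,\qquad \psi(y)=\min_{a\in\operatorname{BR}(y)}d_a(y).$$

The next lemma reverses the improvement principle. When the observed action is sufficiently reliable, best responding produces more weighted error than copying.

**Lemma 1 (Small errors grow).** *Consider a binary problem with $R>1$, and fix $h,c>0$. There is $\epsilon_0>0$ such that, for each action $a$ and each $p\in\mathbb R_+^\Omega$ with $c\le p_i\le1$ on $\Omega_a$ and $0<p(\Omega_{1-a})\le\epsilon_0$,*
$$\int\psi(p\circ q)\,\nu_h(dq)>d_a(p).$$

Proof in Appendix C.

**Theorem 1 (Generic failure of learning).** *Consider a binary problem with $R>1$ and any full-support prior. There is an open dense set $\mathcal O$ of experiments, containing $\nu_h$ for every $h>0$, with the following property. For each $\nu\in\mathcal O$ there is $\epsilon>0$ such that*
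$$\operatorname{err}(P^t)\ge\epsilon\quad\text{for all }t$$
*in every equilibrium of every network of degree at most one.*

Proof in Appendix D.

### 3.2 CVaR-Conscious Receivers

An *acceptance problem* is a binary problem with $u(\omega,0)=0$ and $u(\omega,1)=X(\omega)\ne0$. The positive values of $X$ are its *gains*. A nonzero sure payoff reduces to this case because CVaR commutes with translation.

**Theorem 2 (Dichotomy for CVaR acceptance problems).** *Let $V$ be CVaR at level $r\in(0,1)$, and consider an acceptance problem.*

1. *If all gains are equal, learning occurs in every equilibrium under unbounded beliefs and expanding observations.*
2. *If there are two distinct gains, then $R>1$. In particular, for every full-support prior and every $h>0$, learning fails under $\nu_h$ in every equilibrium of every network of degree at most one.*

Proof in Appendix E.

Three states suffice. Take $X=(-1,1,2)$ and $r=1/2$. The receiver is indifferent at the beliefs proportional to $(1,3,0)$ and $(1,0,2)$, where different facets are active. At their sum $(2,3,2)$, the gamble has CVaR $-1/7$ and she rejects it.

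The two directions of reversal use different parts of this picture. Overturning a rejection requires evidence for just one good state, so it happens near an edge of the simplex. Overturning an acceptance requires evidence against both good states, so it happens in the interior, where the receiver is more cautious. This mismatch sustains the errors.

Some restriction on the network is necessary in the second part of the theorem.

**Proposition 2 (The complete network).** *In a CVaR acceptance problem with experiment $\nu_h$ and $N_t=\{1,\dots,t-1\}$, learning occurs in every equilibrium.*

Proof in Appendix E.

## 4 The Expected-Utility Boundary

We now drop all special structure on the preference.

**Theorem 3 (Learning characterizes expected utility).** *For $V$ satisfying Assumption 1, the following are equivalent.*

1. *$V$ is expected utility.*
2. *Learning occurs for every decision problem, full-support prior, experiment with unbounded beliefs, network with expanding observations, and equilibrium.*
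3. *For every binary problem, learning occurs under $\nu_h$ for at least one choice of $h>0$, full-support prior, network of degree at most one, and equilibrium.*
4. *Every binary problem has $R\le1$.*

Proof in Appendix F.

The remaining work is to show that the fourth condition implies the first. We turn a violation of the independence axiom into a binary problem with a single state in $\Omega_0$. Splitting one of the other states into many payoff-equivalent copies then raises the index above one, however small the violation is.

## 5 Designed Information

### 5.1 Blocking Learning on Every Network

Theorem 1 covers all priors and generic signals, but restricts the network. The next result covers all networks, for suitable priors and a designed signal.

**Theorem 4 (Complete blocking).** *Consider a binary problem with $R>1$. For each prior in a nonempty open set, there is an experiment $\nu$ with unbounded beliefs such that:*

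1. *In every equilibrium of every network, the actions are independent fair coin flips, jointly independent of the state.*
2. *For all $K\in\mathbb N$ and $\eta>0$, there is a neighborhood of $\nu$ on which $|\Pr(a_t=1\mid\omega)-\frac12|\le\eta$ for all $t$ and $\omega$, in every equilibrium of every network of degree at most $K$.*

Proof in Appendix G.

### 5.2 Erasing Information by Persuasion

Now allow any finite action set, and replace the private signals by a sender. An initial receiver has outcome $P\in\Pi$. Each later receiver sees only her immediate predecessor's action and one message. The sender commits to a commonly known signaling scheme for each receiver, which may depend on the state and on the predecessor's action. Ties are broken as the sender wishes. An outcome is *reachable* from $P$ if some receiver has that outcome under some choice of schemes.

The sender cannot hide or alter the predecessor's action. To describe the constraints she faces, let $\mathcal U$ be the cone of state-dependent expected utilities that rationalize the receiver's choices:
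$$\mathcal U=\bigl\{v\in\mathbb R^{\mathcal A\times\Omega}:\ \langle v_a-v_{a'},y\rangle\ge0\ \text{ for all }a'\in\mathcal A\text{ whenever }a\in\operatorname{BR}(y)\bigr\}.$$
These are revealed-preference inequalities of the kind used by Caplin and Martin (2015).

**Theorem 5 (Reachable outcomes).** *Let $P\in\Pi$ satisfy $P_a\in\operatorname{int}K_a$ for every $a$. The closure of the set of outcomes reachable from $P$ is*
$$\{Q\in\Pi:\ \langle v,Q\rangle\ge\langle v,P\rangle\ \text{ for all }v\in\mathcal U\}.$$
*In a binary problem with $R>1$, this set is all of $\Pi$.*

Proof in Appendix G.

In a binary problem, (2) shows that the interiority condition holds whenever $P$ has positive entries and sufficiently small error. For an expected-utility receiver, $\mathcal U$ contains her own utility, so later errors stay within a constant multiple of the initial error.

When $R>1$, even an almost perfectly informed initial receiver places no constraint on the sender in the long run. The sender can approach a completely uninformed outcome. She can also approach her one-shot optimum at the original prior, which for CVaR is the value of Chen's active-facet linear program.

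## 6 Conclusion

For a single CVaR receiver, the failure of action-based revelation can be repaired by adding a facet to the recommendation. When information passes through actions, that facet is lost at every step, and the loss can prevent learning. Among continuous, monotone preferences, only expected utility guarantees learning in every problem from unbounded beliefs and expanding observations. For CVaR, reporting the Value-at-Risk along with each decision restores the guarantee.

## Appendix A. Limitations

Receivers evaluate risk at their posteriors and do not commit to strategies in advance. The error bound in Theorem 1 depends on the preference, problem, prior, and experiment, and we do not estimate its size. For a single problem, $R>1$ is sufficient for failure and is not claimed to be necessary.

The Gaussian results use one test per state and do not cover a scalar normal signal. We do not determine what happens under $\nu_h$ on networks between degree one and complete observation. Theorem 4 covers those networks only for its designed signals and priors.

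## Appendix B. Proof of Proposition 1

This is the improvement argument of Kartik et al. (2024), included for completeness.

Let $\tau$ range over the pairs $(a,\ell)$, and put $f(y)=\max_\tau\langle c_\tau,y\rangle$. For a joint law $Q$ of a pair and the state, with state marginal $\mu_0$, define
$$W(Q)=\sum_\tau\langle c_\tau,Q_\tau\rangle,\qquad I(Q)=\sum_\tau\int\bigl[f(Q_\tau\circ q)-\langle c_\tau,Q_\tau\circ q\rangle\bigr]\nu(dq).$$
Both functions are continuous, and $W\le W^*:=\sum_\omega\mu_0(\omega)f(e_\omega)$.

The integrands in $I$ are continuous and nonnegative. If $I(Q)=0$, they vanish at every vertex, because beliefs are unbounded. This says that $Q_\tau(\omega)\bigl(f(e_\omega)-c_\tau(\omega)\bigr)=0$ for all $\tau$ and $\omega$, so $W(Q)=W^*$.

Let $Q^t$ be the joint law for receiver $t$, and let $n(t)=\max N_t$. For large $t$, she maximizes over pairs using at least her signal and the report of $n(t)$. Therefore
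$$W(Q^t)\ge W(Q^{n(t)})+I(Q^{n(t)}).$$
Let $\underline W=\liminf_tW(Q^t)$. Choose a subsequence along which $W(Q^t)\to\underline W$ and $Q^{n(t)}\to Q$. Since $n(t)\to\infty$,
$$W(Q)\ge\underline W\ge W(Q)+I(Q).$$
Hence $I(Q)=0$ and $\underline W=W^*$. Finally, $c_{a,\ell}(\omega)<f(e_\omega)$ whenever $\omega\notin\Omega_a$. So $W(Q^t)\to W^*$ forces the error probability to vanish. ∎

## Appendix C. Proof of Lemma 1

Write $S=\Omega_a$, $T=\Omega_{1-a}$, and $k=|S|$. For $j\in T$ with $p_j>0$, let $L_j=\log(1/p_j)$, and let $L=\min_jL_j$. We prove the inequality for all sufficiently large $L$. All constants, including those in $O(\cdot)$, depend only on the preference, the problem, $h$, and $c$.

**Step 1: decomposition.** Let $f_\omega$ be the density of $s$ in state $\omega$, and put $y_\omega=p_\omega f_\omega(s)$. Let $B$ be the set of signals for which $1-a\in\operatorname{BR}(y)$ and $\psi(y)=d_{1-a}(y)$. It contains every signal with $\operatorname{BR}(y)=\{1-a\}$. Outside $B$, we have $\psi(y)=d_a(y)$. By homogeneity,
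$$\Delta:=\int\psi(p\circ q)\,\nu_h(dq)-d_a(p)=\int_B\Bigl(\sum_{i\in S}w_iy_i-\sum_{j\in T}w_jy_j\Bigr)ds.$$

Up to a null set, partition $B$ into the sets $B_j$ on which $y_j$ is the largest coordinate in $T$. Only indices with $p_j>0$ occur. For such a $j$, put
$$x=(y_i/y_j)_{i\in S},\qquad \xi=(y_{j'}/y_j)_{j'\in T\setminus\{j\}},\qquad J=\langle w,x\rangle-w_j-\langle w,\xi\rangle.$$
Writing $\mathbb E_j$ for expectation in state $j$, we obtain
$$\Delta=\sum_j\Delta_j,\qquad \Delta_j=p_j\,\mathbb E_j[J\,\mathbf 1_{B_j}].$$

Let $z_i=\log x_i$, and let $\bar z=\log\operatorname{GM}(x)$ be the average of the $z_i$. On $B_j$ we have $\|\xi\|_\infty\le1$, and (2) gives $x_i\le Mm$. So there is a constant $C$ such that
$$|J|\le C\quad\text{and}\quad\bar z\le C\qquad\text{on }B_j. \tag{5}$$

**Step 2: the law of $z$.** In state $j$,
$$z_i=L_j+\beta_i+h(Z_i-Z_j),\qquad \beta_i=\log p_i-h^2=O(1).$$
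Thus $z$ is Gaussian with mean $L_j\mathbf 1+\beta$ and covariance $\Sigma=h^2(I+\mathbf 1\mathbf 1^\top)$.

Let $g$ be the $N(0,\Sigma)$ density, and put $\lambda=k/((k+1)h^2)$. Since $\Sigma^{-1}\mathbf 1=(\lambda/k)\mathbf 1$, the density of $z$ multiplied by $p_j$ equals
$$A_j\,e^{\lambda L_j\bar z}\,g(z-\beta),\qquad\text{where}\quad \log A_j=-\tfrac12\lambda L_j^2+O(L_j) \tag{6}$$
and $A_j$ does not depend on $z$.

By (5) and (6), $|\Delta_j|\le CA_je^{\lambda CL_j}$. For large $L$, this gives
$$|\Delta_j|\le e^{-\lambda L^2}\qquad\text{whenever }L_j>\tfrac32L. \tag{7}$$
In Steps 3 and 4 we consider an index with $L\le L_j\le\frac32L$.

**Step 3: the other states in $T$ are negligible.** Given $z$, the variable $hZ_j$ is Gaussian with mean $\frac{k}{k+1}(L_j+\bar\beta-\bar z)$ and variance $h^2/(k+1)$. Here $\bar\beta$ is the average of the $\beta_i$. If $\bar z\le C$, this mean is at least $L_j/2-O(1)$.

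For $j'\in T\setminus\{j\}$, either $p_{j'}=0$ and $\xi_{j'}=0$, or
$$\log\xi_{j'}=L_j-L_{j'}-h^2+hZ_{j'}-hZ_j.$$
The variable $Z_{j'}$ is independent of $(z,Z_j)$. Hence, given $z$, the variable $\log\xi_{j'}$ is Gaussian with variance at most $2h^2$. Its mean is at most
$$L_j/2-L+O(1)\le-L/4+O(1).$$
So there is $c_1>0$ such that, for each fixed $\eta>0$ and all large $L$,
$$\Pr\nolimits_j\bigl(\|\xi\|_\infty>\eta\mid z\bigr)\le e^{-c_1L^2}\qquad\text{whenever }\bar z\le C. \tag{8}$$

**Step 4: the dominant reversals increase the error.** Fix $\gamma>0$ with $\sqrt R\,e^{-2\gamma}>1$. By the definition of $\pi_j$ and continuity, there are a compact box $D_j\subset\mathbb R^S$ of positive volume and $\eta\in(0,1)$ such that
$$\bar z\ge\log\pi_j-\gamma\quad\text{and}\quad\operatorname{BR}(e_j+x+\xi)=\{1-a\}$$
whenever $z\in D_j$ and $\|\xi\|_\infty\le\eta$. Decrease $\eta$ if necessary so that
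$$c_2:=(\sqrt R\,e^{-2\gamma}-1)w_j-\eta\,w(T)>0.$$
These choices do not depend on $p$. By (4), $J\ge c_2$ whenever $\bar z\ge\log\pi_j-2\gamma$ and $\|\xi\|_\infty\le\eta$.

The event $\{z\in D_j,\ \|\xi\|_\infty\le\eta\}$ lies in $B_j$, and $g(z-\beta)$ is bounded below on $D_j$. By (6) and (8), this event contributes to $\Delta_j$ at least
$$c_3A_je^{\lambda L_j(\log\pi_j-\gamma)} \tag{9}$$
for a constant $c_3>0$.

A negative value of $J$ requires $\bar z<\log\pi_j-2\gamma$ or $\|\xi\|_\infty>\eta$. By (5), (6), and (8), the negative contributions to $\Delta_j$ have total size at most
$$CA_je^{\lambda L_j(\log\pi_j-2\gamma)}+CA_je^{\lambda CL_j-c_1L^2}.$$
Since $L\le L_j\le\frac32L$, this is less than half of (9) for large $L$.

**Step 5: summation.** Every index with $L_j\le\frac32L$ has $\Delta_j>0$. An index with $L_j=L$ contributes at least $\exp(-\frac12\lambda L^2-O(L))$. By (7), the remaining indices contribute at least $-me^{-\lambda L^2}$ in total. Hence $\Delta>0$ for large $L$. ∎

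## Appendix D. Proof of Theorem 1

For $P\in\Pi$, define
$$E(P)=\sum_ad_a(P_a),\qquad \Psi(P,\nu)=\sum_a\int\psi(P_a\circ q)\,\nu(dq).$$
The weighted error $E$ is within constant factors of $\operatorname{err}$.

If $N_t=\{n\}$, receiver $t$ has posterior proportional to $P^n_a\circ q$ after observing action $a$ and signal $q$. Therefore
$$E(P^t)\ge\Psi(P^n,\nu). \tag{10}$$
If $N_t=\emptyset$, inequality (10) holds with $n=0$, where $P^0\in\Pi$ is the outcome of always taking a fixed action in $\operatorname{BR}(\mu_0)$. Note that $E(P^0)>0$.

**Step 1: the Gaussian experiment.** We claim that, for $\nu=\nu_h$, there are $\epsilon_1,c_0>0$ such that every $P\in\Pi$ satisfies
$$\Psi(P,\nu)>E(P)\ \text{ if }0<E(P)\le\epsilon_1,\qquad\text{and}\qquad\Psi(P,\nu)\ge c_0E(P). \tag{11}$$

If $E(P)$ is small, then $P_a(i)\ge\mu_0(i)/2$ for $i\in\Omega_a$. Lemma 1 applies to each component $P_a$ with positive error. A component with zero error contributes zero to both sides. This proves the first assertion.

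For the second, choose $a$ and $j\notin\Omega_a$ with $P_a(j)\ge\operatorname{err}(P)/m$. The linear inequality in (2) holds throughout $K_a$. So some $i\in\Omega_a$ has $P_a(i)\ge P_a(j)/(Mm)$. Each action is wrong in one of the states $i$ and $j$, so $\psi(y)\ge\min(w_iy_i,w_jy_j)$. Thus
$$\Psi(P,\nu_h)\ge\frac{\min_\omega w_\omega}{Mm^2}\operatorname{err}(P)\int\min(q_i,q_j)\,\nu_h(dq).$$
The integral is positive for every pair $i,j$, which proves the claim.

**Step 2: a dense family.** Consider the experiments $\nu=(1-\delta)\nu'+\delta\nu_h$, where $\delta\in(0,1]$, $h>0$, and $\nu'$ is an experiment with compact support in the interior of the simplex.

This family is dense. Indeed, the image of any experiment under $q\mapsto(1-\theta)q+\theta\mathbf 1/m$ is an admissible $\nu'$, and we may let $\theta$ and $\delta$ tend to zero.

When $E(P)$ is small enough, (2) gives $\operatorname{BR}(P_a\circ q)=\{a\}$ throughout the support of $\nu'$. In that case $\Psi(P,\nu')=E(P)$. Since $\Psi$ is nonnegative and linear in the experiment, every member of the family satisfies (11), with its own constants.

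**Step 3: a robust barrier.** Fix a member $\nu$ of the family. Choose $0<\epsilon<\min\{c_0\epsilon_1,E(P^0)\}$, and let $\Pi_\epsilon=\{P\in\Pi:E(P)\ge\epsilon\}$. Apply the first part of (11) when $E(P)\le\epsilon_1$, and the second part otherwise. This gives
$$\Psi(P,\nu)>\epsilon\qquad\text{for all }P\in\Pi_\epsilon. \tag{12}$$

The function $\psi$ is lower semicontinuous because $\operatorname{BR}$ has a closed graph. By the portmanteau theorem applied to $\delta_P\otimes\nu$, the function $\Psi$ is jointly lower semicontinuous. Since $\Pi_\epsilon$ is compact, (12) holds for all experiments in an open neighborhood of $\nu$.

For each such experiment, (10), (12), and induction give $P^t\in\Pi_\epsilon$ for every $t$. Hence $\operatorname{err}(P^t)\ge\epsilon/\max_\omega w_\omega$. Take $\mathcal O$ to be the union of these neighborhoods over the family. ∎

## Appendix E. Proofs for CVaR

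Write $c_b$ for the facet $c_{1,b}$ in (1), so that
$$r\,c_b(\omega)=\min\{X(\omega),b\}-(1-r)b.$$
Facets with $b<0$ are negative in every state. The choice at $y\ne0$ is therefore determined by the sign of $\max_b\langle c_b,y\rangle$, where $b$ ranges over the gains. Each of these facets is negative on $\Omega_0$.

### E.1 Proof of Theorem 2

If all gains equal $b$, the choice is determined by the single linear form $\langle c_b,y\rangle$. Proposition 1 then applies with one facet per action.

Now suppose that there are two distinct gains. For $i\in\Omega_1$ and $j\in\Omega_0$, put
$$\kappa_{ij}=\frac{|X(j)|+(1-r)X(i)}{rX(i)}.$$
Consider $r\langle c_b,e_j+\kappa_{ij}e_i\rangle$ as a function of $b>0$. It vanishes at $b=X(i)$. Its slope is $|X(j)|/X(i)>0$ to the left of that point and $-(1-r)(1+\kappa_{ij})<0$ to the right. Therefore
$$\langle c_b,e_j+\kappa_{ij}e_i\rangle\le0,\quad\text{with equality exactly when }b=X(i). \tag{13}$$

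Fix $j\in\Omega_0$, and let $x_i=\kappa_{ij}/|\Omega_1|$. Then $e_j+x$ is the average over $i$ of the vectors in (13). No $b$ equals all the gains, so every facet is strictly negative at $e_j+x$. This remains true after scaling $x$ up slightly. Hence
$$\pi_j>\frac{\operatorname{GM}\bigl((\kappa_{ij})_{i}\bigr)}{|\Omega_1|}.$$

Next fix $i\in\Omega_1$, and let $x_j=1/(|\Omega_0|\kappa_{ij})$. By (13), the facet $b=X(i)$ vanishes at $e_i+x$. It is positive at $e_i+\theta x$ for every $\theta\in(0,1)$. Hence
$$\pi_i\ge\frac{1}{|\Omega_0|\operatorname{GM}\bigl((\kappa_{ij})_{j}\bigr)}.$$

Let $\bar\kappa$ be the geometric mean of all the $\kappa_{ij}$. The two bounds give $R_0>\bar\kappa|\Omega_0|/|\Omega_1|$ and $R_1\ge|\Omega_1|/(\bar\kappa|\Omega_0|)$. Thus $R>1$, and Theorem 1 applies. ∎

### E.2 Proof of Proposition 2

We use the martingale method of Smith and Sørensen (2000). The public belief $\mu_t$ given $a_1,\dots,a_t$ converges almost surely. Call a belief *mixed* if it gives positive mass to both $\Omega_0$ and $\Omega_1$. We show that the limit is not mixed.

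Fix a mixed belief $\mu$. Let $i$ and $j$ be states with the highest and lowest payoff $X$ in its support. Put
$$F(s)=\max_b\sum_\omega c_b(\omega)\mu(\omega)e^{hs_\omega},$$
where $b$ ranges over the gains. The function $F$ is continuous, takes both signs, and is strictly decreasing in $s_j$. So ties have probability zero. By dominated convergence, the acceptance probabilities $\alpha_\omega(\mu)=\Pr(F(Z+he_\omega)>0)$ are continuous on the relatively open set of mixed beliefs.

Raising $s_i$ moves posterior mass to the highest payoff, so it preserves acceptance. Also, $F(s)>0>F(s+he_j)$ on a nonempty open set, namely near $s^\circ-\frac h2e_j$ for any zero $s^\circ$ of $F$. Therefore
$$\alpha_i(\mu)\ge\Pr(F(Z)>0)>\alpha_j(\mu).$$
Near $\mu$, either action thus multiplies the public odds of $i$ against $j$ by a factor bounded away from one. Hence $\mu_t$ cannot converge to $\mu$.

Let $\mu'_t$ be the posterior of receiver $t$. By (2) and Jensen's inequality,
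$$\operatorname{err}(P^t)\le M\,\mathbb E\bigl[\min_a\mu'_t(\Omega_a)\bigr]\le M\,\mathbb E\bigl[\min_a\mu_{t-1}(\Omega_a)\bigr]\longrightarrow0.$$
∎

## Appendix F. Proof of Theorem 3

Condition 1 implies condition 2 by Proposition 1, with one facet per action. Condition 2 implies condition 3 by taking the line. Condition 3 implies condition 4 by Theorem 1. For the last implication, consider the following substitution property.

**(S)** Let $F=p\delta_{x_1}+(1-p)\delta_{x_2}$ and $F'=p\delta_{x'_1}+(1-p)\delta_{x'_2}$, with $p\in(0,1)$ and arbitrary real outcomes. If $V(F)\ge V(F')$, then for every lottery $H$ and every $\theta\in(0,1)$,
$$V(\theta F+(1-\theta)H)\ge V(\theta F'+(1-\theta)H).$$

We show that (S) implies expected utility, and that a failure of (S) yields a problem with $R>1$.

**Step 1: (S) implies expected utility.** This is the standard-gamble argument of von Neumann and Morgenstern. Fix $\alpha<\beta$, and put
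$$G_p=p\delta_\beta+(1-p)\delta_\alpha,\qquad \phi(p)=V(G_p).$$
By Assumption 1 and a limit, raising some outcomes weakly raises $V$. So $\phi$ is continuous and nondecreasing, with $\phi(0)<\phi(1)$.

Apply (S) in both directions. Whenever $V(\delta_x)=V(G_p)$, we may then replace $\delta_x$ by $G_p$ inside any mixture without changing $V$.

Suppose that $\phi(p)=\phi(p')$ for some $p<p'$. Choose $x\in[\alpha,\beta]$ with $V(\delta_x)=\phi(p)$. Substitution gives
$$\phi\bigl(\theta p+(1-\theta)s\bigr)=\phi\bigl(\theta p'+(1-\theta)s\bigr)\qquad\text{for all }\theta\in(0,1),\ s\in[0,1].$$
Every point of $(0,1)$ lies strictly between these two arguments for some small $\theta$ and suitable $s$. Thus $\phi$ is locally constant on $(0,1)$. This contradicts continuity and $\phi(0)<\phi(1)$, so $\phi$ is strictly increasing.

Define $U(x)=\phi^{-1}(V(\delta_x))$ on $[\alpha,\beta]$. Given a lottery $F$ on this interval, replace its atoms $\delta_x$ one at a time by $G_{U(x)}$. The result is $V(F)=\phi(\mathbb E_FU)$.

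Expected-utility representations are unique up to positive affine maps. After normalizing $U(0)=0$ and $U(1)=1$, the representations on the intervals $[-n,n]$ therefore agree. They define a single $U$ on $\mathbb R$.

**Step 2: a failure of (S) gives a binary problem.** Suppose that (S) fails for some $F,F',H,\theta$. Write $H=\sum_{b\in\mathcal B}H_b\delta_{o_b}$, where every $H_b>0$ and $n=|\mathcal B|\ge1$. On the states $\{1,2\}\sqcup\mathcal B$, define
$$u(\cdot,0)=\bigl(x'_1,x'_2,(o_b)_b\bigr),\qquad u(\cdot,1)=\bigl(x_1,x_2,(o_b)_b\bigr)+\eta\mathbf 1.$$
Choose $\eta>0$ small enough that no state has a payoff tie and action $0$ remains strictly better at the belief
$$\bigl(\theta p,\ \theta(1-p),\ ((1-\theta)H_b)_b\bigr).$$
By monotonicity, action $1$ is strictly better at the belief $(p,1-p,0)$.

All states in $\mathcal B$ belong to $\Omega_1$. The first belief forces one of the states $1,2$ to belong to $\Omega_0$; call it $j$. The second belief forces the other to belong to $\Omega_1$; call it $i$. Rescaling the two beliefs gives $\kappa>0$ and $z\in(0,\infty)^{\mathcal B}$ with
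$$\operatorname{BR}(e_j+\kappa e_i)=\{1\},\qquad\operatorname{BR}(e_j+\kappa e_i+z)=\{0\}. \tag{14}$$

**Step 3: splitting a state raises the index.** Replace $i$ by $N$ states with the same payoffs. Then $\Omega_0=\{j\}$ and $|\Omega_1|=N+n$.

By the first relation in (14), each copy $i'$ has $\pi_{i'}\ge1/\kappa$. The numbers $\pi_b>0$, for $b\in\mathcal B$, do not depend on $N$. Spreading the mass $\kappa$ equally over the copies in the second relation gives
$$\pi_j^{\,N+n}\ge(\kappa/N)^N\prod_bz_b.$$
Consequently
$$R^{N+n}\ \ge\ (N+n)^{N+n}\,N^{-N}\prod_bz_b\pi_b\ \ge\ N^n\prod_bz_b\pi_b.$$
The right-hand side exceeds one for large $N$. So condition 4 implies (S), and hence condition 1. ∎

## Appendix G. Proofs for Designed Information

In a binary problem, let $O_a=\{y\in(0,\infty)^\Omega:\operatorname{BR}(y)=\{a\}\}$. This is a nonempty open cone, and so is its convex hull.

**Lemma 2 (Overlap).** *If $R>1$, then $\operatorname{conv}O_0\cap\operatorname{conv}O_1\ne\emptyset$.*

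*Proof.* Otherwise there is $v\ne0$ with $\langle v,\cdot\rangle\ge0$ on $O_1$ and $\langle v,\cdot\rangle\le0$ on $O_0$. By continuity, these inequalities extend to all $y\ge0$ at which the corresponding action is uniquely optimal. In particular, $v_i\ge0\ge v_j$ for $i\in\Omega_1$ and $j\in\Omega_0$.

By (2), for small $\theta>0$ we also have $v_i+\theta v_j\ge0\ge v_j+\theta v_i$. So $v_i=0$ if and only if $v_j=0$, for every such pair. Since $v\ne0$, no coordinate vanishes.

Let $w'=|v|$. For any state $j$, every $x$ admitted in the definition of $\pi_j$ satisfies $\langle w',x\rangle\le w'_j$. The calculation in (3) then holds with inequalities and gives $R\le1$, a contradiction. ∎

### G.1 Proof of Theorem 4

Take any prior $\mu_0$ in $\operatorname{conv}O_0\cap\operatorname{conv}O_1$. By Lemma 2, these priors form a nonempty open set.

**Construction.** Fix an action $a$. For small $\theta>0$, the vectors
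$$\theta^n(e_\omega+\theta^n\mathbf 1),\qquad\omega\in\Omega_a,\ n\ge1,$$
lie in $O_a$ by (2). Their sum tends to zero with $\theta$. For small $\theta$, the prior minus this sum therefore lies in $\operatorname{conv}O_a$, so it is a finite sum of vectors in $O_a$. We obtain a countable family $Y_a$ in $O_a$ whose sum is $\mu_0$.

The experiment $\nu$ tosses a fair coin $a$, independently of the state. It then sends $y\in Y_a$ with probability $y_\omega/\mu_0(\omega)$. No signal excludes a state, and the likelihood vectors approach every vertex. So $\nu$ has unbounded beliefs.

**Part 1.** Suppose that all earlier actions equal their coins. They then carry no information about the state. After signal $y\in Y_a$, the receiver's posterior is proportional to $y$, so she also plays her coin $a$. Induction proves the claim.

**Part 2.** The likelihood vectors of the signals in $Y_a$, together with the vertices in $\Omega_a$, form a compact set on which $\operatorname{BR}(\mu_0\circ q)=\{a\}$. So there are $\gamma\in(0,1)$ and relatively open neighborhoods $B_a$ of these sets such that
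$$\operatorname{BR}(\mu_0\circ\chi\circ q)=\{a\}\qquad\text{for all }q\in B_a,\ \chi\in[1-\gamma,1+\gamma]^\Omega.$$
Decrease $\eta$ so that $\eta<\frac12$ and $(1\pm2\eta)^K\in[1-\gamma,1+\gamma]$. The conditions
$$\int_{B_a}q_\omega\,\tilde\nu(dq)>\tfrac12-\eta\qquad\text{for all }a,\omega$$
define an open set of experiments $\tilde\nu$ that contains $\nu$.

For such an experiment, we claim that each action has probability within $\eta$ of $\frac12$, given the state and all earlier actions. Suppose this holds before time $t$, and let $n=|N_t|\le K$. By successive conditioning, any pattern observed by receiver $t$ has probability $2^{-n}\chi_\omega$ in state $\omega$, for some $\chi\in[1-\gamma,1+\gamma]^\Omega$. She therefore plays $a$ whenever her signal lies in $B_a$. For each $a$, that event has probability greater than $\frac12-\eta$ in every state. This completes the induction. ∎

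### G.2 Proof of Theorem 5

One step can lead from $P$ to $P'$ exactly when there are vectors $z_{aa'}\in K_{a'}$ with
$$\sum_{a'}z_{aa'}=P_a,\qquad\sum_az_{aa'}=P'_{a'}. \tag{15}$$
For necessity, let $z_{aa'}$ record the joint probability of the state and the consecutive actions $a,a'$. For sufficiency, write $z_{aa'}$ as a finite sum of vectors $y$ with $a'\in\operatorname{BR}(y)$. After action $a$ in state $\omega$, send the message associated with $y$ with probability $y_\omega/P_a(\omega)$.

Let $\mathcal D$ be the convex cone generated by the *transfers* that subtract some $z\in K_{a'}$ from component $a$ and add it to component $a'$. Its dual cone is $\mathcal U$. By (15), every reachable $Q$ lies in $\Pi$ and has $Q-P\in\mathcal D$. This proves one inclusion.

Conversely, let $Q\in\Pi$ satisfy the stated inequalities. By the bipolar theorem, $Q-P$ lies in the closure of $\mathcal D$. For $\theta\in(0,1)$, each component of $P+\theta(Q-P)$ lies in the interior of its cone $K_a$. Hence $Q$ is a limit of points $P+\zeta$ that have $\zeta\in\mathcal D$ and all components interior. It suffices to reach each such point.

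Write $\zeta$ as a sum of transfers $z_{aa'}\in K_{a'}$, one for each pair $a\ne a'$. Along the segment from $P$ to $P+\zeta$, each component stays a positive distance from the boundary of its cone. Take $N$ large. At every point of the segment, component $a$ then splits into the vectors $z_{aa'}/N$, for $a'\ne a$, and a remainder in $K_a$. By (15), one step adds $\zeta/N$, so $N$ steps reach $P+\zeta$.

Finally, suppose that the problem is binary with $R>1$, and let $v\in\mathcal U$. The form $\langle v_1-v_0,\cdot\rangle$ is nonnegative on $\operatorname{conv}O_1$ and nonpositive on $\operatorname{conv}O_0$. By Lemma 2 it vanishes on a nonempty open set, so $v_1=v_0$. Then $\langle v,Q\rangle=\langle v_0,\mu_0\rangle$ for every $Q\in\Pi$, and the inequalities impose no restriction. ∎
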